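# The Worst-Case Price of Estimation in Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decision-Estimation Coefficient (DEC) of Foster, Kakade, Qian, and Rakhlin bounds the minimax regret of a decision making problem from both sides. The upper bounds also pay for estimation. Their sharpest forms require growth conditions on the DEC, and it has not been known which of their losses are unavoidable. We determine, up to universal constants and for every shape of the DEC curve above the two-armed bandit rate, how large the minimax regret can be. We prove:

- a lower bound, attained both by convex classes with $N$ decisions and by classes with $N$ models, for any horizon $T$ and $N\ge T^4$ with $\log(NT)\le T/2$. It is a multi-scale functional of the DEC, which can differ in order from both the maximum and the sum over scales.
- a matching upper bound with no growth condition. For convex classes it combines localization with the covering number of the decision space, which answers a question of Foster et al.

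In particular, the worst-case ratio between the minimax regret and the DEC lower bound has order $\log N\cdot\log T/\log\log T$ for $T^4\le N\le\exp(T^{1/4})$.

## 1 Introduction

Foster, Kakade, Qian, and Rakhlin (2021), henceforth FKQR, split the difficulty of interactive learning into exploration, measured by the DEC, and estimation, measured by the logarithm of a cardinality. They refine the resulting upper bound in two ways. Their Theorems 3.3 and 3.4 *localize* the DEC, but pay for estimating the whole model. Their Theorem 3.6 pays only for covering the *decision space*, but is not localized and uses the convex hull of the class. Foster et al. (2023) and Chen et al. (2024) sharpen these results under conditions on how the DEC varies with scale. Two questions remain.

1. *What is the best possible upper bound?* Given the DEC at every scale and the size of the class, how large can the minimax regret be?
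2. *Are the two refinements compatible?* FKQR (Section 3.5.2) ask whether a single guarantee can have both localization and the decision space covering number.

We answer the first question up to constants, and the second affirmatively.

### 1.1 Framework

A model $M$ assigns to each decision $\pi\in\Pi$ a distribution $M(\pi)$ over outcomes. An outcome consists of a reward in $[0,1]$ and an observation. In round $t=1,\dots,T$, the learner draws $\pi_t$ from a distribution $p_t$ of its choice and sees an outcome from $M^\star(\pi_t)$. The unknown model $M^\star$ belongs to a known class $\mathcal M$.

Write $f^M(p)$ for the mean reward under $\pi\sim p$, and set
$$V(M)=\sup_\pi f^M(\pi),\qquad g^M(p)=V(M)-f^M(p).$$
The regret is $\sum_t g^{M^\star}(p_t)$, and $\mathfrak M(\mathcal M,T)$ denotes its minimax expectation.

### 1.2 The Profile of the Decision-Estimation Coefficient

Let $D_{\mathrm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $H_p^2(M,\bar M)=\mathbb E_{\pi\sim p}D_{\mathrm H}^2(M(\pi),\bar M(\pi))$. The localized form of the DEC that appears in the strongest lower bounds is the constrained DEC of Foster et al. (2023):
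$$\mathsf{dec}^{\mathrm c}_\varepsilon(\mathcal M)=\sup_{\bar M\in\mathrm{co}(\mathcal M)}\inf_p\sup\big\{g^M(p): M\in\mathcal M\cup\{\bar M\},\ H_p(M,\bar M)\le\varepsilon\big\}.$$
We index it by the sample size $n=\varepsilon^{-2}$.

**Definition 1.1 (Profile).** A *profile* is a nonincreasing function $\varphi:[1,\infty)\to(0,1]$ with $\varphi(n)\ge\min\{1,16/\sqrt n\}$. The class $\mathcal M$ *has profile* $\varphi$ if, for every $n\ge1$ and $\bar M\in\mathrm{co}(\mathcal M)$, some distribution $p=p(\bar M,n)$ satisfies
$$g^M(p)\le\varphi(n)\quad\text{for all }M\in\mathcal M\cup\{\bar M\}\text{ with }H_p^2(M,\bar M)\le1/n.\tag{1}$$

Apart from attainment of the infimum, (1) says that $\mathsf{dec}^{\mathrm c}_{1/\sqrt n}(\mathcal M)\le\varphi(n)$. The floor $16/\sqrt n$ has the order of the DEC of a two-armed bandit. Every class has the profile $\min\{1,\mathsf{dec}^{\mathrm c}_{1/\sqrt n}(\mathcal M)+16/\sqrt n\}$.

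**Definition 1.2 (Schedule cost).** For $m\ge2$, a *schedule for $m$* is a sequence of powers of two $1=n_0<n_1<\dots<n_J=2^{\lceil\log_2m\rceil}$. Define
$$\Psi_\varphi(m)=\min_{\text{schedules}}\bigg\{\sum_{j=1}^J n_j\varphi(n_j)+\max_{1\le j\le J}n_j\varphi(n_{j-1})\bigg\}.\tag{2}$$

### 1.3 Contributions

Let $N\ge T^4$ and $L=\log(NT)\le T/2$. We show that, for every profile $\varphi$,
$$\sup_{\mathcal M}\ \mathfrak M(\mathcal M,T)\ \asymp\ L\cdot\Psi_\varphi(T/L).\tag{3}$$
The supremum is over classes with profile $\varphi$ and finitely many outcomes that are convex and have at most $N$ decisions. The same formula holds if it is instead over arbitrary such classes with at most $N$ models.

- **A hard class for every profile** (Theorem 3.1). The construction makes the learner pay $\log N$ at many scales, although the model is described by only $\log N$ nats.
- **An optimal reduction to estimation** (Theorem 3.2). A rule for choosing the DEC radius attains (3) from any online estimator with error $L$.
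- **Localization with decision space complexity** (Theorem 3.3 and Corollary 3.1). For convex classes, $N$ may be a fractional covering number of the decision space.

### 1.4 Organization

Section 2 collects definitions, and Section 3 presents the results. Sections 4 and 5 discuss related work and limitations. Complete proofs are in the appendix.

## 2 Preliminaries

We write $\lesssim$ and $\asymp$ for relations that hold up to universal constants. Convex hulls consist of finite mixtures, and selections such as $p(\bar M,n)$ are taken to be measurable. Since rewards lie in $[0,1]$ and total variation is at most $D_{\mathrm H}$,
$$|f^M(p)-f^{\bar M}(p)|\le H_p(M,\bar M).\tag{4}$$

**The original DEC.** FKQR define
$$\mathsf{dec}_\gamma(\mathcal M,\bar M)=\inf_p\sup_{M\in\mathcal M}\{g^M(p)-\gamma H_p^2(M,\bar M)\}$$
and $\mathsf{dec}_\gamma(\mathcal M)=\sup_{\bar M\in\mathcal M}\mathsf{dec}_\gamma(\mathcal M,\bar M)$. Their localized coefficient $\mathsf{dec}_{\gamma,\alpha}(\mathcal M)$ restricts $M$ to satisfy $V(M)\le V(\bar M)+\alpha$.

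**Covering the decision space.** Following Chen et al. (2024), an $(N,\Delta)$ *fractional cover* is a distribution on $\Pi$ that gives mass at least $1/N$ to $\{\pi:g^M(\pi)\le\Delta\}$ for every $M\in\mathcal M$. One example is the uniform distribution on a $\Delta$-cover of size $N$ in the sense of FKQR.

**Minimax and Bayesian regret.** We say that the *minimax identity* holds if $\mathfrak M(\mathcal M,T)$ equals the supremum of the optimal Bayesian regret over finitely supported priors. FKQR assume this in their Theorem 3.6. Their Proposition 2.1 proves it when $\Pi$ is finite and the outcome space is countable.

## 3 Matching Bounds for Every Profile

### 3.1 Lower Bound: Estimation Is Paid For at Many Scales

**Theorem 3.1 (Main lower bound).** *Let $\varphi$ be any profile. Let $T\ge2$ and $N\ge T^4$ be integers with $L:=\log(NT)\le T/2$. There exist*

*(a) a convex class with at most $N$ decisions, and*

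*(b) a class with at most $N$ models and at most $T^3$ decisions,*

*each of which has finitely many outcomes, has profile $\varphi$, and satisfies*
$$\mathfrak M(\mathcal M,T)\ge2^{-22}\,L\,\Psi_\varphi(T/L).$$

A statement for all profiles needs $N$ to be polynomially large in $T$. For $\varphi\equiv1$ the bound has order $T$, whereas $N$ decisions always allow regret $O(\sqrt{NT})$.

#### 3.1.1 Basic Properties and Examples

With $n$ ranging over the powers of two up to $2^{\lceil\log_2m\rceil}$, Lemma A.1 gives
$$\max_n n\varphi(n)\ \le\ \Psi_\varphi(m)\ \le\ 3\sum_n n\varphi(n).\tag{5}$$
The two sides resemble the Sudakov and Dudley bounds for Gaussian processes. Neither has the correct order in general.

**Example 3.1 (Polynomial profiles).** Let $\varphi(n)=\min\{1,(d/n)^a\}$ with $0<a\le1/2$ and $256\le d\le T/L$. The terms in (5) grow geometrically. The worst-case regret is therefore of order $(dL)^aT^{1-a}$.

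**Example 3.2 (A fixed cost of exploration).** Let
$$\varphi(n)=\min\big\{1,\ \max\{16\sqrt T/n,\ 16/\sqrt n\}\big\}.$$
Every scale $n$ between $16\sqrt T$ and $T$ has the same cost $n\varphi(n)=16\sqrt T$. For large $T$ and $L\le2T^{1/4}$, Lemma A.1 gives
$$L\,\Psi_\varphi(T/L)\asymp\sqrt T\,L\,\frac{\log T}{\log\log T}.$$
The two sides of (5) would give $\sqrt T L$ and $\sqrt T L\log T$.

**Example 3.3 (Few decisions without convexity).** Apply part (b) with $\varphi(n)=\min\{1,16/\sqrt n\}$, large $T$, and $N=\lfloor e^{T/4}\rfloor$. The class has the profile of a two-armed bandit and at most $T^3$ decisions, yet its regret is $\Omega(T)$.

#### 3.1.2 Theorem 3.1: Proof Sketch

Under a null model, the best reward is $1/2$. At each level $k$ there are about $N/T$ alternatives, each hiding an arm that is better by about $\varphi(2^k)$.

The learner can look for this arm with *probes*. Probe $j$ costs about $\varphi(2^j)$ per round and emits a signal at a rate of about $2^{-j}$. A signal eliminates half of the false alternatives at each level $k<j$.

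One signal is enough to keep the DEC small. However, about $\log N$ signals are needed to tell a random level-$k$ alternative from the null. Until then, the learner acts as it would under the null.

A learner with regret $R$ must collect these signals within about $R/\varphi(2^k)$ rounds, so only an interval of probes is useful for level $k$. Its expected probe counts under the null form a fractional hitting set for these intervals. Rounding this set produces a schedule of cost $O(R/L)$.

### 3.2 Upper Bound: Estimation-to-Decisions with a Schedule

The algorithm maintains an upper confidence bound on the optimal value. It chooses the DEC radius by comparing this bound with the value of the current estimate.

> **Algorithm 1.** Parameters: a schedule $(n_j)_{j=0}^J$, a budget $\Lambda\ge1$, and a slack $\kappa\ge0$. Put $s_j=\varphi(n_j)+\kappa$. In round $t$:
>
> 1. Receive an estimate $\widehat M_t\in\mathrm{co}(\mathcal M)$, and set $u_t=V(\widehat M_t)$.
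> 2. Set $U_t=\sup\big\{x\le1:\ \sum_{i<t}n_{j_i}^{-1}\,\mathbb 1\{x>u_i+2s_{j_i}\}\le\Lambda\big\}$.
> 3. Let $j_t$ be the least $j\in\{1,\dots,J\}$ with $U_t-u_t>6s_j$, or $J$ if there is none.
> 4. Draw the decision from $p_t=p(\widehat M_t,n_{j_t})$.

**Theorem 3.2 (Main upper bound).** *Let $\mathcal M$ have profile $\varphi$, and let $1\le L\le T/2$. Run Algorithm 1 with $\Lambda=L$, $\kappa=0$, and an optimal schedule for $T/L$. On the event that $\sum_tH_{p_t}^2(M^\star,\widehat M_t)\le L$, its regret is at most $8L\,\Psi_\varphi(T/L)$.*

The two terms of (2) correspond to two kinds of rounds. Rounds with an accurate estimate lower the confidence bound, and about $Ln_j$ of them may be needed at every scheduled scale. This gives the sum. Rounds with an inaccurate estimate use up a budget shared by all scales. This gives the maximum.

### 3.3 Localized Guarantees Based on Decision Space Complexity

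The proof of Theorem 3.2 allows the model to change between rounds, provided that its optimal value stays nearly fixed. In a convex class, we may therefore average over all models that share a good decision and a rounded optimal value.

**Theorem 3.3.** *Let $\mathcal M$ have profile $\varphi$, let $N,T\ge2$, and suppose $L:=\log(NT)\le T/2$.*

*(a) If $|\mathcal M|\le N$, then $\mathfrak M(\mathcal M,T)\lesssim L\,\Psi_\varphi(T/L)$.*

*(b) If $\mathcal M$ is convex, satisfies the minimax identity, and has an $(N,\Delta)$ fractional cover, then $\mathfrak M(\mathcal M,T)\lesssim L\,\Psi_\varphi(T/L)+\Delta T$.*

Theorems 3.1 and 3.3 together prove (3). Example 3.3 shows that convexity cannot be dropped from part (b). In the notation of FKQR, part (b) answers their question as follows.

**Corollary 3.1.** *Let $\mathcal M$ be convex, satisfy the minimax identity, and have an $(N,\Delta)$ fractional cover with $N\ge2$. For all $T\ge16$ and $\gamma>0$, with $\alpha=3\,\mathsf{dec}_\gamma(\mathcal M)+2/\gamma$,*
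$$\mathfrak M(\mathcal M,T)\lesssim\Big(\mathsf{dec}_{\gamma,\alpha}(\mathcal M)+\frac1\gamma+\Delta\Big)T+\gamma\log(NT)\frac{\log T}{\log\log T}.$$

The radius $\alpha$ is smaller than the radius in FKQR's Theorem 3.3, and their regularity condition (Assumption 3.1) is not needed.

### 3.4 The Gap Between the Upper and Lower Bounds

The known lower bounds based on the constrained DEC are of order at most
$$B(\mathcal M,T):=\sqrt T+\sup_{1\le n\le T}n\cdot\mathsf{dec}^{\mathrm c}_{1/\sqrt n}(\mathcal M).$$

**Corollary 3.2.** *Let $T$ be sufficiently large and $T^4\le N\le\exp(T^{1/4})$. Among classes with finitely many outcomes and at most $N$ models,*
$$\sup_{\mathcal M}\frac{\mathfrak M(\mathcal M,T)}{B(\mathcal M,T)}\asymp\log N\cdot\frac{\log T}{\log\log T}.$$
*The same holds among convex classes with finitely many outcomes and at most $N$ decisions.*

For $N=T^4$ the ratio has order $\log^2N/\log\log N$. Thus no bound of the form $O(B\log N)$ is possible, even for convex classes.

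## 4 Additional Related Work

**Bounds through the DEC.** The closest upper bounds are the following two.

- Foster et al. (2023) bound regret by $T\varphi(T/\log|\mathcal M|)$, up to factors logarithmic in $T$. They assume, roughly, that $n\varphi(n)$ is nondecreasing.
- Chen et al. (2024) replace $|\mathcal M|$ by a fractional covering number for convex classes. Their bound in terms of the constrained DEC assumes that $\sqrt n\,\varphi(n)$ is nondecreasing up to a constant.

Removing the second assumption can change the rate polynomially. Any profile that dominates Example 3.2 and meets that assumption is $\Omega(T^{1/4}/\sqrt n)$ for $n\ge\sqrt T$. It therefore yields $T^{3/4}$ where Theorem 3.3 yields $\sqrt T$, ignoring logarithms.

Foster et al. (2022) and Liu et al. (2025) reduce the estimation cost using offset coefficients without localization. Xu (2026) obtains matching bounds through a dynamic program over the whole horizon, under calibration and growth conditions. Linear bandits show that one multiplicative factor of estimation complexity can be necessary, as FKQR and Chen et al. observe. Theorem 3.1 shows that this factor can recur across scales, and determines how often.

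**Sources of the techniques.** Algorithm 1 follows the Estimation-to-Decisions template of FKQR. Conditioning a posterior on the optimal decision is due to Russo and Van Roy (2016) and is used by FKQR; we also condition on the optimal value. Lemma A.2 is the standard Hellinger martingale argument (Zhang, 2006). Decisions that reveal information at a small rate appear in the examples of Foster et al. (2023). The second-moment comparison of a mixture with a null is classical (Ingster and Suslina, 2003), and our rounding step is systematic sampling (Madow, 1949).

## 5 Discussion

Formula (3) is the best upper bound that depends only on a profile and on $N$. It does not determine the regret of each individual class, which can be smaller. Three further limitations suggest directions for future work.

- *Small classes.* When $N$ is much smaller than $T$, the upper bounds remain valid, but we do not claim that they are sharp.
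- *Restricted feedback.* The hard classes use observations besides the reward. The answer for Gaussian bandits may be different.
- *Computation.* Theorem 3.3(b) passes through the minimax identity and does not give an explicit frequentist algorithm.

## A Technical Tools

**Lemma A.1.** *Let $m\ge2$ and $\ell=\lceil\log_2m\rceil$. Then (5) holds. Moreover:*

*(i) If $a,b\ge0$ and $\varphi(n)\le a+b/n$ for $n\le2^\ell$, then $\Psi_\varphi(m)\lesssim am+b\ell/\log(\ell+1)$.*

*(ii) If $r\in\{1,\dots,\ell\}$ and $2^k\varphi(2^k)\ge b>0$ for $\ell-r\le k\le\ell$, then $\Psi_\varphi(m)\gtrsim br/\log(r+1)$.*

**Proof.** If $n_{j-1}\le n\le n_j$, then $n\varphi(n)\le n_j\varphi(n_{j-1})$. This gives the left side of (5). The schedule containing every power of two gives the right side.

For (i), let $h=\lceil\frac12\log_2(\ell+1)\rceil$, and use steps of ratio $2^h$, with a shorter last step if necessary. The sum in (2) is at most $4am+b\lceil\ell/h\rceil$. The maximum is at most $2am+b2^h$.

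For (ii), fix an optimal schedule and let $x=\Psi_\varphi(m)/b\ge1$. At most $x$ of its points exceed $2^{\ell-r}$, because each contributes at least $b$ to the sum. For such a point $n_j$, put $n'=\max\{n_{j-1},2^{\ell-r}\}$. Then
$$bx\ge n_j\varphi(n')\ge b\,n_j/n'.$$
The ratios $n_j/n'$ multiply to $2^r$. Hence $2^r\le x^x$, which gives the claim. ∎

**Lemma A.2.** *Draw $M^\star$ from a finitely supported prior, and let $Z$ be a function of $M^\star$ with law $q_0$. Let $\mathcal H_t$ be the history of any algorithm, and define*
$$\widehat M_t=\mathbb E[M^\star\mid\mathcal H_{t-1}],\qquad M_t=\mathbb E[M^\star\mid\mathcal H_{t-1},Z],\qquad e_t=H_{p_t}^2(M_t,\widehat M_t).$$
*Then $\mathbb E\big[\exp(\frac12\sum_{t\le T}e_t)\mid Z\big]\le q_0(Z)^{-1/2}$.*

**Proof.** Let $q_t$ be the law of $Z$ given $\mathcal H_t$. Given $(\mathcal H_{t-1},Z,\pi_t)$, the outcome has law $M_t(\pi_t)$. By Bayes' rule, $q_t(Z)/q_{t-1}(Z)$ is the density of $M_t(\pi_t)$ with respect to $\widehat M_t(\pi_t)$ at that outcome. Therefore
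$$\mathbb E\Big[\sqrt{q_{t-1}(Z)/q_t(Z)}\ \Big|\ \mathcal H_{t-1},Z\Big]=1-e_t/2\le\exp(-e_t/2).$$
Thus $q_t(Z)^{-1/2}\exp(\frac12\sum_{i\le t}e_i)$ is a supermartingale given $Z$. The claim follows because $q_T(Z)\le1$. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 3.1

The hypotheses give $T\ge10\log T$, and hence $T\ge36$. Let $\ell=\lceil\log_2(T/L)\rceil$, so that $1\le\ell\le T/2$. Write $\varphi_k=\varphi(2^k)$, and set
$$\delta_k=\varphi_k/8\quad(0\le k<\ell),\qquad\delta_\ell=0,\qquad\beta_j=\min\{1,2^{9-j}\}.$$

#### B.1.1 Construction

The decisions are *probes* $1,\dots,\ell$, together with $A$ *arms* at each level $0,\dots,\ell-1$. Each arm has $Q$ *keys*. For a key $c$, write $a(c)$ for its arm and $k(c)$ for its level. There is a null model $M_0$, and a model $M_c$ for each key.

- **Probe $j$** pays $\frac12-\delta_j$ in every model. With probability $\beta_j$ it also emits a *signal*, which is a random set of keys. Each key is included independently with probability $\frac12$. The one exception is that under $M_c$ with $k(c)<j$, the key $c$ is always included.
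- **Arm $a$** emits no signal. It pays $\frac12+\delta_{k(c)}$ under $M_c$ if $a=a(c)$, and pays $0$ in all other cases.

For part (a), take $A=\lfloor N/T\rfloor$ and $Q=1$, and let $\mathcal M$ be the convex hull of these models. For part (b), take $A=T^2$ and $Q=\lfloor N/T^3\rfloor$, and let $\mathcal M$ consist of the models themselves.

There are $\ell(A+1)\le TA$ decisions and $1+\ell AQ\le N$ pure models, as required. In both cases,
$$A\ge T^2,\qquad AQ\ge N/(2T).\tag{6}$$

#### B.1.2 Verifying the Profile

For $n\le256$ we have $\varphi(n)=1$, and there is nothing to prove. Fix $n>256$, and put $\varepsilon=n^{-1/2}$ and $j=\min\{\ell,\lceil\log_2n\rceil\}$. Then
$$\varepsilon\le\varphi(n)/16,\qquad\delta_j\le\varphi(n)/8,\qquad\beta_j\ge256\,\varepsilon^2.$$
Any mixture $M$, with weight $\lambda_c$ on $M_c$, satisfies
$$\sum_af^M(a)\le\tfrac58,\qquad\lambda_c\le2f^M(a(c)),\qquad V(M)=\max\{\tfrac12,\max_af^M(a)\}.$$
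In both classes, each member gives positive weight to at most one key of each arm.

Fix $\bar M\in\mathrm{co}(\mathcal M)$. Let $\bar a$ be its best arm, and put $\xi=\frac12-f^{\bar M}(\bar a)$.

**Case $\xi\le0$.** Let $p$ play $\bar a$. By (4), any mixture $M$ with $H_p(M,\bar M)\le\varepsilon$ has $f^M(\bar a)\ge\frac12-\varepsilon$. Every other arm then has mean at most $\frac18+\varepsilon<\frac12$. Thus $g^M(p)\le\varepsilon$.

**Case $\xi>0$.** Let $p$ play $\bar a$ with probability $w=\min\{\frac12,\varepsilon/\xi\}$, and probe $j$ otherwise. Then $V(\bar M)=\frac12$ and $f^{\bar M}(p)\ge\frac12-\delta_j-\varepsilon$, so (1) holds for $\bar M$.

Now take $M\in\mathcal M$ with $H_p(M,\bar M)\le\varepsilon$. We first bound the mean of $\bar a$:
$$f^M(\bar a)\le\tfrac12-\xi+\varepsilon/\sqrt w\le\tfrac12+2\varepsilon.$$
The last inequality is immediate if $w=\frac12$. Otherwise it follows from $\varepsilon/\sqrt w=\sqrt{\varepsilon\xi}\le\xi$.

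Suppose that another arm $a$ has $f^M(a)>\frac12+\delta_j$. Its key $c$ of positive weight must then satisfy $k(c)<j$ and $\lambda_c\ge\frac45$. On the other hand, $f^{\bar M}(a)\le\frac5{16}$ because $\bar a$ is at least as good under $\bar M$. So $c$ has weight at most $\frac58$ in $\bar M$.

When $c$ has weight $\lambda$, probe $j$ emits a signal omitting $c$ with probability $\beta_j(1-\lambda)/2$. Hence
$$H_p^2(M,\bar M)\ge\frac{\beta_j}2\Big(\sqrt{3/16}-\sqrt{1/10}\Big)^2>\frac{\beta_j}{200}>\varepsilon^2,$$
which is a contradiction.

We conclude that $V(M)\le\frac12+\delta_j+2\varepsilon$. Since $f^M(p)\ge\frac12-\delta_j-2\varepsilon$ by (4), we obtain $g^M(p)\le2\delta_j+4\varepsilon\le\varphi(n)$. Both classes therefore have profile $\varphi$.

#### B.1.3 Each Level Forces Exploration Under the Null

Fix an algorithm, and let $R$ be its largest expected regret over the pure models. We have $R\ge1/16$, because $\delta_0=1/8$ and some level-0 arm has probability at most $1/2$ in the first round.

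Let $T_j(\tau)$ count the plays of probe $j$ in the first $\tau$ rounds. Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under $M_0$.

**Lemma B.1.** *Let $0\le k<\ell$, and suppose $\tau:=\lceil8R/\delta_k\rceil\le T$. Then $\sum_{j>k}\beta_j\,\mathbb E_0T_j(\tau)\ge L/10$.*

**Proof.** Let $b=\lfloor\frac14\log_2N\rfloor$. Since $\log_2N\ge20$ and $\log N\ge\frac45L$, we have $b\ge L/5$.

For a level-$k$ key $c$, every decision except $a(c)$ has regret at least $\delta_k$ under $M_c$. The algorithm therefore plays $a(c)$ within $\tau$ rounds with probability at least $7/8$ under $M_c$.

Draw in advance the signals $z_1,z_2,\dots$ that the probes $j>k$ will emit, in order of emission. Let $\omega$ contain all other randomness. The law of $\omega$ is the same under $M_0$ and under every level-$k$ model.

Define the *blank run* to be the run of the algorithm on $(\omega,z_1,z_2,\dots)$ in which every arm pays zero. Under $M_0$ it is the actual run. Under $M_c$ it agrees with the actual run up to and including the first choice of $a(c)$.

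Let $F$ be the event that the blank run receives $z_b$ within $\tau$ rounds. Let $E_a$ be the event that it plays $a$ within $\tau$ rounds and before receiving $z_b$. These events depend only on $(\omega,z_1,\dots,z_b)$. Under $M_c$, the event $F\cup E_{a(c)}$ has probability at least $7/8$.

The density of $(\omega,z_1,\dots,z_b)$ under $M_c$, relative to $M_0$, is
$$X_c=2^b\,\mathbb 1\{c\in z_1\cap\dots\cap z_b\}.$$
Under $M_0$ these variables are independent, with mean $1$ and variance at most $2^b$.

Let $\bar X_a$ be their average over the keys of arm $a$, and let $\bar X$ be their average over all level-$k$ keys. These averages have variance at most $2^b/Q$ and $2^b/(AQ)$, respectively. Averaging over $c$, and using Cauchy–Schwarz and $\sum_a\mathbb P_0(E_a)\le T$, we get
$$\frac78\le\mathbb E_0[\bar X\mathbb 1_F]+\frac1A\sum_{a\text{ at level }k}\mathbb E_0[\bar X_a\mathbb 1_{E_a}]\le\mathbb P_0(F)+\sqrt{\frac{2^b}{AQ}}+\frac TA+\sqrt{\frac{2^bT}{AQ}}.$$

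By (6), $2^b/(AQ)\le2T/N^{3/4}\le2/T^2$. The last three terms thus sum to at most $(1+\sqrt2)/T+\sqrt{2/T}<3/8$, so $\mathbb P_0(F)\ge1/2$.

The sum in the lemma is the expected number of signals from probes $j>k$ within $\tau$ rounds. It is therefore at least $b/2\ge L/10$. ∎

#### B.1.4 Extracting a Schedule

Set $P=2^{20}R/L$, and call a level $k<\ell$ *urgent* if $2^\ell\varphi_k>P$. For an urgent level, define
$$I_k=\{j>k:\ 2^j\varphi_k\le P\}.$$
This is a set of consecutive integers contained in $\{1,\dots,\ell-1\}$.

Since $\varphi_k\le1\le16R$, the deadline in Lemma B.1 satisfies
$$\tau\le80R/\varphi_k\le80R\,2^\ell/P\le T,$$
so the lemma applies. Each probe $j>k$ outside $I_k$ has $\beta_j\le2^9\varphi_k/P$. Together these probes contribute at most $2^9\varphi_k\tau/P\le L/20$ to the sum in the lemma. The probes in $I_k$ must contribute the remaining $L/20$.

With $y_j=2^{14-j}\,\mathbb E_0T_j(T)/L$, it follows that
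$$\sum_{j\in I_k}y_j\ge1\quad\text{for every urgent }k.\tag{7}$$
Under $M_0$, probe $j<\ell$ has regret $\varphi_j/8$. Hence
$$\sum_{j=1}^{\ell-1}y_j\,2^j\varphi_j\le2^{17}R/L\le P.\tag{8}$$

Place half-open intervals of lengths $y_1,\dots,y_{\ell-1}$ consecutively on the real line. Draw $\theta$ uniformly from $[0,1)$, and select $j$ if its interval meets $\theta+\mathbb Z$. Index $j$ is selected with probability at most $y_j$. By (7), every urgent $I_k$ contains a selected index. By (8), we can fix $\theta$ so that
$$\sum_{j\text{ selected}}2^j\varphi_j\le P.$$

Start from $k_0=0$. While $k_i$ is urgent, choose a selected index $k_{i+1}\in I_{k_i}$. Once $k_i$ is not urgent, set $k_{i+1}=\ell$ and stop. The numbers $2^{k_i}$ form a schedule for $T/L$.

Every step satisfies $2^{k_{i+1}}\varphi_{k_i}\le P$, so the maximum in (2) is at most $P$. In the sum, the selected indices contribute at most $P$, and the last point contributes at most $P$. Thus
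$$\Psi_\varphi(T/L)\le3P\le2^{22}R/L.\qquad∎$$

### B.2 Proofs for Upper Bounds

The following deterministic lemma is the analysis of Algorithm 1.

**Lemma B.2.** *Let $\mathcal M$ have profile $\varphi$, and run Algorithm 1 with $\Lambda n_J\ge T$. Suppose that $v\in[0,1]$ and $M_1,\dots,M_T\in\mathcal M$ satisfy $|V(M_t)-v|\le\kappa$. Suppose also that the errors $e_t=H_{p_t}^2(M_t,\widehat M_t)$ sum to at most $\Lambda$. Then*
$$\sum_{t=1}^T\big(v-f^{M_t}(p_t)\big)\le2\Lambda\sum_{j=1}^Jn_js_j+8\Lambda\max_{1\le j\le J}n_js_{j-1}.$$

**Proof.** Put $r_t=v-f^{M_t}(p_t)$. Call a round with $j_t=j$ *accurate* if $e_t\le1/n_j$. Note that $n_j^{-1/2}\le s_j$.

In an accurate round, (1) applied to $M_t$ gives $r_t\le s_j$. By (4), it follows that $v\le u_t+2s_j$. Applying (1) to $\widehat M_t$ and then using (4) gives $u_t\le\varphi(n_j)+V(M_t)+\sqrt{e_t}\le v+2s_j$. Hence
$$r_t\le s_j\quad\text{and}\quad|u_t-v|\le2s_j\qquad\text{in every accurate round.}\tag{9}$$

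**The confidence bound is valid.** By (9), any round that contributes to the sum in Step 2 at $x=v$ is inaccurate. Its contribution is then at most its error $e_i$. The sum is therefore at most $\Lambda$, and $U_t\ge v$ for all $t$.

**Inaccurate rounds.** If $j_t=j$, then $U_t-u_t\le6s_{j-1}$. For $j\ge2$ this follows from Step 3, and for $j=1$ it follows from $s_0\ge1$. By (1) and (4),
$$r_t\le(U_t-u_t)+s_j+\sqrt{e_t}\le7s_{j-1}+\sqrt{e_t}.$$
In an inaccurate round $n_je_t>1$, and so $\sqrt{e_t}\le\sqrt{n_j}\,e_t\le n_js_{j-1}e_t$. Thus $r_t\le8n_js_{j-1}e_t$. Summing over these rounds gives the second term of the bound.

**Accurate rounds.** Fix $j<J$. By (9), each accurate round with index $j$ adds $1/n_j$ to the sum in Step 2 at every $x>v+4s_j$.

Such a round can occur only while $U_t>u_t+6s_j\ge v+4s_j$. It is therefore preceded by at most $\Lambda n_j$ others of its kind. Their total number is at most $\Lambda n_j+1\le2\Lambda n_j$.

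For $j=J$, there are at most $T\le\Lambda n_J$ rounds. Together with (9), this gives the first term of the bound. ∎

**Proof of Theorem 3.2.** Apply Lemma B.2 with $M_t=M^\star$ and $v=V(M^\star)$. ∎

**Proof of Theorem 3.3.** In both parts, run Algorithm 1 with an optimal schedule for $T/L$, budget $\Lambda=5L$, and posterior means as estimates. We have $n_J\le2T/L$ and $\sum_{j\ge1}n_j\le4T/L$. The bound in Lemma B.2 is therefore at most
$$40L\,\Psi_\varphi(T/L)+120\kappa T.\tag{10}$$
Additive constants can be absorbed, because $L\,\Psi_\varphi(T/L)\ge2$.

*Part (a).* Use the uniform prior, $Z=M^\star$, and $\kappa=0$. Under each model, Lemma A.2 and Markov's inequality give
$$\sum_te_t\le\log N+2\log T\le\Lambda$$
with probability at least $1-1/T$. The expected regret thus exceeds (10) by at most $1$.

*Part (b).* By the minimax identity, it suffices to consider a finitely supported prior. Draw $\lceil N\log T\rceil$ decisions independently from the fractional cover. For each model, the probability that none of them is $\Delta$-optimal is at most $1/T$. Fix a sample for which the models left uncovered have prior mass at most $1/T$.

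For a covered model $M^\star$, let $Z=(\rho,v)$. Here $\rho$ is its first $\Delta$-optimal decision in the sample, and $v=\lceil TV(M^\star)\rceil/T$. Give all uncovered models one further label, with $v=1$. There are at most $NT(T+1)+1\le NT^3$ labels.

Let $M_t$ be as in Lemma A.2. Convexity gives $M_t\in\mathcal M$. For a covered label,
$$v-\Delta-1/T\le f^{M_t}(\rho)\le V(M_t)\le v,$$
so we take $\kappa=\Delta+1/T$.

Averaging Lemma A.2 over $Z$ gives
$$\mathbb E\exp\Big(\tfrac12\sum_te_t\Big)\le\sum_z\sqrt{q_0(z)}\le\sqrt{NT^3}.$$
Thus $\sum_te_t\le\log(NT^5)\le\Lambda$ with probability at least $1-1/T$.

The Bayesian regret is at most $\mathbb E\sum_t(v-f^{M_t}(p_t))$. Outside an event of probability $2/T$, this sum is bounded by (10), and it is always at most $T$. The claim follows. ∎

### B.3 Proofs of the Corollaries

**Proof of Corollary 3.1.** If $\log(NT)>T/2$, the right side is $\Omega(T)$ and the claim is trivial. Assume otherwise. Write $d=\mathsf{dec}_\gamma(\mathcal M)$ and $D=\mathsf{dec}_{\gamma,\alpha}(\mathcal M)$, so that $0\le D\le d$.

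Fix $\bar M\in\mathcal M$ and $n\ge1$. We will find $p$ such that
$$g^M(p)\le D+1/\gamma+2\gamma/n\quad\text{whenever }M\in\mathcal M\text{ and }H_p^2(M,\bar M)\le1/n.\tag{11}$$
If $\gamma/n\ge d$, any $p$ within $1/\gamma$ of optimal for the global DEC satisfies (11).

If $\gamma/n<d$, take $p$ within $1/\gamma$ of optimal for the localized DEC. Consider a model with $H_p^2(M,\bar M)\le1/n$ and $V(M)\le V(\bar M)+\alpha$. It satisfies $g^M(p)\le D+1/\gamma+\gamma/n$. By (4) and the inequality $n^{-1/2}\le\gamma/(2n)+1/(2\gamma)$, it also satisfies
$$V(M)\le V(\bar M)+\tfrac52d+\tfrac3{2\gamma}<V(\bar M)+\alpha.\tag{12}$$

Suppose some $M\in\mathcal M$ had $H_p^2(M,\bar M)\le1/n$ and $V(M)>V(\bar M)+\alpha$. Since $V$ is continuous along segments, a model on the segment from $\bar M$ to $M$ would have value exactly $V(\bar M)+\alpha$. This model belongs to $\mathcal M$. By convexity of the squared Hellinger distance, it obeys the same distance constraint. This contradicts (12), so (11) holds.

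Since $16/\sqrt n\le8/\gamma+8\gamma/n$, the function $\min\{1,D+9/\gamma+10\gamma/n\}$ is a profile of $\mathcal M$. Apply Theorem 3.3(b) and Lemma A.1(i). ∎

**Proof of Corollary 3.2.** In this range, $L=\log(NT)\asymp\log N$.

For the upper bound, use the profile $\min\{1,\mathsf{dec}^{\mathrm c}_{1/\sqrt n}(\mathcal M)+16/\sqrt n\}$. It is at most $16B(\mathcal M,T)/n$ for $n\le T$. Apply Theorem 3.3 and Lemma A.1(i).

For the lower bound, apply Theorem 3.1 to the profile of Example 3.2. The resulting classes have $B(\mathcal M,T)\le17\sqrt T$. Lemma A.1(ii) applies with $b=16\sqrt T$ and $r\ge\frac14\log_2T-O(1)$, which gives the stated ratio. ∎
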